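# Testing and Estimating Correlations with Shared Entanglement: A Dichotomy at Distillability

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob observe correlated $\pm1$ sequences, hold any number of copies of a finite-dimensional bipartite quantum state $\sigma$, and exchange $k$ classical bits. Hadar, Liu, Polyanskiy and Shayevitz showed that, without entanglement, the divergence between the laws of the transcript under correlation $\rho$ and under independence is at most $\rho^2k$. We prove that a bound of this form, with a coefficient that vanishes as $\rho\to0$, holds if and only if $\sigma$ is undistillable. The coefficient is then $O(|\rho|)$.

The same threshold governs two other tasks. Estimating the Hadamard bilinear form of $2d$ correlations to constant accuracy, from at most $\exp(d^{1/4})$ samples of each, takes $O_\sigma(\log d)$ bits if $\sigma$ is distillable and $\Omega(d^{1/4}/\log d)$ bits otherwise. Set Disjointness takes $\Theta_\sigma(\sqrt n)$ bits if $\sigma$ is distillable and $\Theta(n)$ bits otherwise. The lower bounds allow any number of rounds and do not depend on the dimension of $\sigma$. Our main tool is a hypercontractive inequality that characterizes the undistillable states.

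## 1 Introduction

When two parties observe different components of the same samples, what they can learn about the dependence is limited by communication, however many samples they have. Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] made this precise for a correlation coefficient. They proved that the transcript $\Pi$ of any interactive $k$-bit protocol satisfies the strong data-processing inequality (SDPI)

$$D(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2k, \tag{1}$$

and they derived from it the cost of estimating $\rho$. An important feature of (1) is that it survives unlimited common randomness.

In this paper we ask which shared resources such an inequality can survive. We replace the common randomness by copies of an arbitrary quantum state $\sigma$ and keep the messages classical. Separable states amount to common randomness. Distillable states yield EPR pairs, and hence quantum communication. Between them lie the *bound entangled* states [HHH98], which are entangled but yield no EPR pairs. These cannot be replaced by common randomness: some violate Bell inequalities [VB14], and some yield a secret key [HHHO05].

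We show that the dividing line is distillability. The underlying statement concerns the probability $p(\rho)$ of a single transcript:

$$\sigma\text{ is undistillable}\iff p(\rho)\le p(0)^{(1-|\rho|)^3}\ \text{ for all protocols, transcripts and }|\rho|<1.$$

Without distillable entanglement, then, a weak correlation cannot turn a very unlikely transcript into a likely one. From this inequality and its proof we obtain an SDPI, an exponential gap for estimating a bilinear form of correlations, and a tight dichotomy for Disjointness. We also find a transition at the distillability threshold when the source itself is a quantum state.

We now place these results in context. With perfect entanglement, Disjointness costs $\Theta(\sqrt n)$ bits [BCW98, AA05, Raz03]. Our bilinear problem is a statistical form of XOR-lifted Forrelation. For that problem Girish, Raz and Tal [GRT21] gave a polylogarithmic quantum protocol and a classical lower bound $\tilde\Omega(d^{1/4})$, improved to $\tilde\Omega(d^{1/3})$ in [GSTW23]. Arunachalam and Girish [AG23] proved lower bounds when the *amount* of entanglement is limited. Kundu and Lalonde [KL26] separated noisy from perfect EPR pairs for a relational problem, and showed that distilling from them costs linear communication. We know of no earlier lower bound for Disjointness or Forrelation that holds against unlimited bound entanglement and exceeds the quantum cost. The closest earlier characterization is due to Masanes [Mas06]: a state is distillable exactly when several copies violate the CHSH inequality after local filtering. Like that work, we reach undistillability through a reduction to two qubits.

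Several other ingredients have antecedents. Our argument for Disjointness follows the cut-and-paste method of [BJKS04], with local unitaries chosen as in [JRS03]. The tensorization step is an operator version of the entropic proof of Chang's inequality [IMR14]. Shifting correlations by common randomness appears in [HLPS19] and, as random restriction, in [CHHL19]. The passage from second derivatives to Forrelation follows [RT19, GRT21], in the Gaussian interpolation form of [BS21].

One question is left open. For bound entangled states our SDPI coefficient is $O(|\rho|)$, whereas (1) has $\rho^2$. We therefore do not decide whether bound entanglement can improve on the $1/k$ mean squared error for a *single* correlation.

*Organization.* Section 2 states the results and Section 3 collects the tools. Sections 4 and 5 treat distillable states. Section 6 derives the lower bounds from the key inequalities, which are proved in Sections 7 and 8. Section 9 treats quantum sources.

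## 2 Main results

Alice and Bob observe $\mathbf X,\mathbf Y\in\{\pm1\}^n$. The pairs $(X_i,Y_i)$ are independent, each sign is unbiased, and $\mathbb E X_iY_i=\rho_i$. We write $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$, and simply $\rho$ when all entries are equal.

Let $\sigma$ be a state on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$. In a *$\sigma$-assisted protocol* the parties share finitely many copies of $\sigma$ and a finitely supported random variable, all independent of the data. The number of copies is unrestricted. They alternate local quantum operations, which may act jointly on all their copies, and write classical messages on a board. The protocol is *$k$-bit* if the transcript $\Pi$ never exceeds $k$ bits.

We consider three quantities.

1. **The SDPI coefficient.** Let $s_\sigma(\rho)=\sup D(P^\rho_\Pi\|P^0_\Pi)/k$, with the supremum over all $n,k\ge1$ and all $\sigma$-assisted $k$-bit protocols.

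2. **Estimating a bilinear form.** Let $d\ge2$ be a power of two, and let $W$ be the orthogonal Walsh–Hadamard matrix, with entries $\pm d^{-1/2}$. The unknown correlations are the entries of $u,v\in[-1,1]^d$, and the parties have $N$ pairs for each entry. The target is
$$\Phi(u,v)=\tfrac1d\langle u,Wv\rangle .$$
Let $\mathrm{Est}_\sigma(d,N)$ be the least $k$ with which Bob can output $\hat\Phi$ satisfying $\mathbb E(\hat\Phi-\Phi)^2\le1/400$ for all $u,v$. He may use his data and his quantum memory.

3. **Disjointness.** Let $\mathrm{Disj}_\sigma(n)$ be the least $k$ with which the transcript decides whether two subsets of $[n]$ intersect, with error at most $1/3$ on every input.

**Theorem 1 (Upper bounds).** *If $\sigma$ is distillable, there is a constant $C_\sigma$ such that:*

* *(a) $s_\sigma(\rho)\ge1/C_\sigma$ for every $\rho\ne0$;*
* *(b) $\mathrm{Est}_\sigma(d,N)\le C_\sigma\log d$ for $d\ge2^{11}$ and $N\ge1$;*
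* *(c) $\mathrm{Disj}_\sigma(n)\le C_\sigma\sqrt n$.*

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ such that, for every undistillable $\sigma$:*

* *(a) $s_\sigma(\rho)\le(1-|\rho|)^{-3}-1$ for $|\rho|<1$;*
* *(b) $\mathrm{Est}_\sigma(d,N)\ge c\,d^{1/4}/\ln d-1$ for $N\le\exp(d^{1/4})$;*
* *(c) $\mathrm{Disj}_\sigma(n)\ge n/140$.*

Theorem 1 combines distillation with standard quantum techniques. The main contribution is Theorem 2, together with the following characterization.

**Theorem 3 (Hypercontractivity).** *A state $\sigma$ is undistillable if and only if the following holds. For every $\sigma$-assisted protocol, every transcript $\pi$, and every $\boldsymbol\rho$ with $\|\boldsymbol\rho\|_\infty\le r<1$, the probability $p(\boldsymbol\rho)$ of $\pi$ satisfies*

$$p(\mathbf 0)^{(1-r)^{-3}}\le p(\boldsymbol\rho)\le p(\mathbf 0)^{(1-r)^3}. \tag{2}$$

Without entanglement, the upper bound in (2) holds with exponent $1/(1+r)$ by classical hypercontractivity [OD14].

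**Remark 1 (Testing independence).** Let $0<|\rho|\le1/2$. Consider tests, with the decision written on the board, that detect correlation $\rho$ with probability at least $1/2$ and have false-alarm probability at most $\delta$. With an undistillable state, Theorem 2(a) gives $k\ge(\log(1/\delta)-2)/(28|\rho|)$. With a distillable state, the test in Section 5 uses $O_\sigma(\rho^{-2}+\log(1/\delta))$ bits. In that case the price of added confidence does not depend on $\rho$.

**Remark 2 (Disjointness).** The lower bound $\Omega(\sqrt n)$ holds with arbitrary entanglement [Raz03], and $n+1$ bits always suffice. So $\mathrm{Disj}_\sigma(n)$ has order $\sqrt n$ or order $n$, and no state gives anything in between. Since the constants in Theorem 2 are absolute, the undistillable state may even depend on the problem size.

The threshold also appears when the parameter belongs to the quantum state. Let $\omega\neq\mathbb 1/(d_Ad_B)$ be a state with maximally mixed marginals, and put

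$$\omega_t=t\omega+(1-t)\frac{\mathbb 1}{d_Ad_B},\qquad t^*=\sup\{t\in[0,1]:\omega_t\text{ is undistillable}\}.$$

The parties now hold only copies of $\omega_t$ and common randomness. Let $s(t,\epsilon)$ be the supremum of $D(P_\Pi^{t+\epsilon}\|P_\Pi^t)/k$ over all $k\ge1$ and all $k$-bit protocols.

**Corollary 1 (Quantum sources).** *As $\epsilon\downarrow0$, we have $s(t,\epsilon)=O_{\omega,t}(\epsilon)$ if $0\le t<t^*$, and $\liminf s(t,\epsilon)>0$ if $t^*<t<1$.*

## 3 Preliminaries

### 3.1 Notation

Entropies, divergences and $\log$ are in base 2, and $0\log(1/0)=0$. The letter $C$ denotes absolute constants. For an operator-valued function $A$ on $\{\pm1\}^n$ and uniform $\mathbf X$, let

$$\hat A_S=\mathbb E\Big[A(\mathbf X)\prod_{i\in S}X_i\Big],\qquad \hat A_i=\hat A_{\{i\}},\qquad\bar A=\hat A_\emptyset .$$

We use strong subadditivity and data processing for the conditional von Neumann entropy, and two further standard facts.

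* If a state satisfies $\xi_{XQ}\le\lambda\,\mathbb 1\otimes\alpha$ with $\alpha\ge0$ and $\operatorname{tr}\alpha\le1$, then $H(X|Q)\ge\log(1/\lambda)$.
* For $\beta,\beta'\ge0$, some measurement $\{M_o\}$ satisfies [FC95]
$$\sum_o\sqrt{\operatorname{tr}(M_o\beta)\operatorname{tr}(M_o\beta')}=\big\|\sqrt\beta\sqrt{\beta'}\big\|_1. \tag{3}$$

### 3.2 Distillability

A state is *distillable* if local operations and classical communication on finitely many copies can produce, with positive probability, two qubits arbitrarily close to an EPR pair.

**Fact 1** ([HHH97, HHH98])**.** *A state $\sigma$ is undistillable if and only if, for every $m$ and all linear maps $K,L$ from the two parties' spaces to $\mathbb C^2$, the operator $(K\otimes L)\sigma^{\otimes m}(K\otimes L)^\dagger$ has positive semidefinite partial transpose.*

Throughout, $\tau$ denotes the whole shared resource, that is, $\sigma^{\otimes m}$ together with the common randomness. By linearity, the property in Fact 1 passes from $\sigma^{\otimes m}$ to $\tau$. We use the semi-inner product $\langle M,M'\rangle_\tau=\operatorname{tr}[\tau M^\dagger M']$ and its seminorm $\|\cdot\|_\tau$.

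Undistillability enters our lower bounds only through the next lemma.

**Lemma 1 (Crossing inequality).** *Let $\sigma$ be undistillable. For all operators $K_0,K_1$ on Alice's space and $L_0,L_1$ on Bob's,*

$$|\langle K_0\otimes L_0,\,K_1\otimes L_1\rangle_\tau|\le\|K_0\otimes L_1\|_\tau\,\|K_1\otimes L_0\|_\tau .$$

### 3.3 Rectangles and splittings

Along a fixed transcript $\pi$, each party applies a trace-nonincreasing completely positive map that depends only on that party's input. Hence

$$\mathbb P[\Pi=\pi\mid x,y]=\operatorname{tr}[\tau\,A_\pi(x)\otimes B_\pi(y)],\qquad0\le A_\pi(x),B_\pi(y)\le\mathbb 1 .$$

We call any pair $(A,B)$ of functions with values in $[0,\mathbb 1]$ a *rectangle*. Every rectangle arises from a transcript: let each party announce the outcome of one binary measurement. The probability of a rectangle is

$$p(\boldsymbol\rho)=\sum_{S\subseteq[n]}\operatorname{tr}[\tau\,\hat A_S\otimes\hat B_S]\prod_{i\in S}\rho_i. \tag{4}$$

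Parseval's identity gives $\sum_S\hat A_S^2=\mathbb EA(\mathbf X)^2\le\mathbb 1$, and likewise for $B$. By Cauchy–Schwarz, for any $\tau$,

$$\sum_S\big|\operatorname{tr}[\tau\,\hat A_S\otimes\hat B_S]\big|\le1. \tag{5}$$

A *splitting* of $A$ at coordinate $i$ is a pair of operators $K(\pm1)$ with $K(s)^\dagger K(s)=\mathbb E[A(\mathbf X)\mid X_i=s]$. Its *defect* is

$$\Delta=\tfrac14\big(K(1)-K(-1)\big)^\dagger\big(K(1)-K(-1)\big).$$

Since $K(\pm1)$ are contractions, $0\le\Delta\le\mathbb 1$. The next lemma holds for every shared state.

**Lemma 2.** *Let $A$ take values in $[0,\mathbb 1]$, let $0\le B_0\le\mathbb 1$ be a fixed operator of Bob's, and let $p=\operatorname{tr}[\tau\,\bar A\otimes B_0]$. There are splittings of $A$ at $i=1,\dots,n$ whose defects satisfy*

$$\sum_i\operatorname{tr}[\tau\,\Delta_i\otimes B_0]\le\tfrac12\,p\log\tfrac1p .$$

Lemmas 1 and 2 are proved in Section 8.

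## 4 Reduction of qubits to bits

The following is a standard consequence of the link between distillation and error correction [BDSW96]. We include the argument because we need worst-case communication and exponentially small error.

**Lemma 3.** *Let $\sigma$ be distillable. There is a constant $C'_\sigma$ such that any protocol exchanging $q\ge1$ qubits, without prior entanglement, can be simulated by a $\sigma$-assisted protocol with $C'_\sigma q$ bits and total variation error at most $2^{-q}$. The same simulation works for all states in a fixed neighborhood of $\sigma$.*

*Proof.* Repeat a fixed distillation protocol a constant number of times. This gives a procedure that uses $O_\sigma(1)$ copies and bits and outputs one pair whose unconditional fidelity exceeds $0.98$. By continuity, the same holds for all states near $\sigma$. After a Pauli twirl, teleporting a qubit through this pair causes a Pauli error with probability at most $0.02$.

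For large $M$ there are codes that store $M/4$ qubits in $M$ qubits and correct $0.03M$ errors [CS96]. Alice encodes halves of $q$ EPR pairs and teleports the codeword through $M$ independent noisy pairs. By Hoeffding's inequality, Bob's decoding fails with probability at most $e^{-M/5000}$. This is at most $2^{-q}$ for some $M=O(q)$. The resulting pairs teleport the $q$ qubits of the given protocol, in either direction, at two bits each. ∎

## 5 Proof of the upper bounds (Theorem 1)

**Part (a).** Split the data into $M$ blocks $(\mathbf X^{(j)},\mathbf Y^{(j)})$ of odd length $b$, where $M$ is a power of two. Put $\zeta_j=\operatorname{sgn}\langle\mathbf X^{(j)},\mathbf Y^{(j)}\rangle$.

Alice sends the state $M^{-1/2}\sum_j|j\rangle|\mathbf X^{(j)}\rangle$. Bob multiplies each basis vector $|j\rangle|x\rangle$ by $\operatorname{sgn}\langle x,\mathbf Y^{(j)}\rangle$ and returns the register. Alice projects onto the state she prepared, and accepts if the projection succeeds. With $\mu=\mathbb E\zeta_1$, she accepts with probability

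$$\mathbb E\Big(\frac1M\sum_j\zeta_j\Big)^2=\mu^2+\frac{1-\mu^2}M .$$

Under independence $\mu=0$. Under correlation $\rho$, a block length $b=O(\rho^{-2})$ gives $\mu^2\ge3/4$.

Apply Lemma 3 with $q=2(b+\log M)$, and let Alice announce her decision. She now accepts with probability at most $2/M$ under independence and at least $1/2$ under $\rho$. By data processing,

$$s_\sigma(\rho)\ge\frac{\frac12\log(M/2)-1}{2C'_\sigma(b+\log M)+1}.$$

Letting $M\to\infty$ gives $s_\sigma(\rho)\ge1/(4C'_\sigma)$.

**Part (b).** Use one pair for each correlation. Let $S,S'\in\{\pm1\}^d$ be the vectors of products $X_iY_i$, so that $\mathbb ES=u$ and $\mathbb ES'=v$. The statistic $Z=\langle S,WS'\rangle/d$ has mean $\Phi$. Conditioning on $S'$ gives

$$\operatorname{Var}Z\le d^{-2}\big(\mathbb E\|WS'\|^2+\|W^{\mathsf T}u\|^2\big)\le2/d .$$

Alice sends the $\log(2d)$-qubit state whose amplitudes are proportional to her $2d$ signs. Bob multiplies the amplitudes by his own signs and applies $W$ to the second half. He obtains

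$$(2d)^{-1/2}\big(|0\rangle\otimes S+|1\rangle\otimes WS'\big).$$

Measuring the first qubit in the $\pm$ basis gives a sign with conditional mean $Z$. The average of $1000$ repetitions has mean squared error at most $1/1000+2/d$. Lemma 3, with $q=1000\log(2d)$, adds at most $4\cdot2^{-q}$. The total is below $1/400$ for $d\ge2^{11}$.

**Part (c).** Apply Lemma 3 to the bounded-error $O(\sqrt n)$-qubit protocol of [AA05], first amplified to error $1/10$. ∎

## 6 Proof of the lower bounds (Theorem 2)

In this section $\sigma$ is undistillable, and $p_\pi(\boldsymbol\rho)$ is the probability of the transcript $\pi$.

### 6.1 Strong data processing

By (2), $\log(1/p_\pi(0))\le(1-|\rho|)^{-3}\log(1/p_\pi(\rho))$. Therefore

$$D(P_\Pi^\rho\|P^0_\Pi)=\sum_\pi p_\pi(\rho)\Big[\log\frac1{p_\pi(0)}-\log\frac1{p_\pi(\rho)}\Big]\le\big((1-|\rho|)^{-3}-1\big)H(\Pi).$$

Since $H(\Pi)\le k$, part (a) follows. ∎

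This argument uses only (2). Its conclusion fails for distillable states by Theorem 1(a), so it also proves the "if" direction of Theorem 3.

### 6.2 Estimating the bilinear form

We need a bound on mixed second derivatives, proved in Section 8.3. Write $\partial_i=\partial/\partial\rho_i$.

**Theorem 4.** *Let $\sigma$ be undistillable, let $[n]=I\sqcup J$, let $k\ge1$, and put $\Lambda=k+3+\ln n$. For every $\sigma$-assisted $k$-bit protocol and every $\boldsymbol\rho$ with $\|\boldsymbol\rho\|_\infty\le1/2$,*

$$\sum_\pi\ \sum_{i\in I,\,j\in J}|\partial_i\partial_jp_\pi(\boldsymbol\rho)|\le Ck\Lambda\ln\Lambda .$$

Suppose a $k$-bit protocol achieves mean squared error $1/400$. We may assume $k\le d^{1/4}$. Since $|\Phi|\le1$, we may also clip $\hat\Phi$ to $[-1,1]$. Let Bob append one random sign with conditional mean $\hat\Phi$. Then $h(u,v)=\mathbb E\hat\Phi$ is a signed sum of the transcript probabilities of a $(k+1)$-bit protocol, and $|h-\Phi|\le1/20$ everywhere.

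Apply Theorem 4 with $n=2dN$, letting $I$ index the pairs for $u$ and $J$ the pairs for $v$. Here $\Lambda\le Cd^{1/4}$. By the chain rule, on $[-\frac12,\frac12]^{2d}$,

$$\sum_{i,j\le d}\Big|\frac{\partial^2h}{\partial u_i\,\partial v_j}\Big|\le C(k+1)\,d^{1/4}\ln d. \tag{6}$$

For $t\in[-1,1]$, let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E_t[G_iG'_j]=tW_{ij}$. Put $u_i=\frac12\sin G_i$ and $v_j=\frac12\sin G'_j$. Since $\mathbb E_t[\sin G_i\sin G'_j]=e^{-1}\sinh(tW_{ij})$,

$$\mathbb E_t\Phi=\frac{\sqrt d}{4e}\sinh\frac t{\sqrt d}.$$

It follows that

$$\mathbb E_1h-\mathbb E_{-1}h\ge\frac1{2e}-\frac1{10}>0.08. \tag{7}$$

On the other hand, Gaussian integration by parts gives, for $|t|<1$,

$$\frac{d}{dt}\mathbb E_th=\frac14\sum_{i,j}W_{ij}\,\mathbb E_t\Big[\cos G_i\,\cos G'_j\ \frac{\partial^2h}{\partial u_i\,\partial v_j}\Big].$$

By (6) and $|W_{ij}|=d^{-1/2}$, this is at most $C(k+1)d^{-1/4}\ln d$ in absolute value. Integrating over $t$ and comparing with (7) proves part (b). ∎

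### 6.3 Disjointness

Identify sets with vectors in $\{0,1\}^n$, and use the labels $0,1$ in place of $\pm1$ in Lemma 2. For $T\subseteq[n]$, let $\mu_T$ give Alice a uniform subset of $T$ and Bob an independent uniform subset of its complement.

Fix $i\in[n]$ and $T'\subseteq[n]\setminus\{i\}$, and draw the coordinates other than $i$ from $\mu_{T'}$. Let $A_\pi^s$ and $B_\pi^t$ be the averages of $A_\pi$ and $B_\pi$ with $x_i=s$ and $y_i=t$. Let $P_{st}(\pi)=\operatorname{tr}[\tau\,A_\pi^s\otimes B_\pi^t]$.

Under $\mu_{T'\cup\{i\}}$, Bob's averaged operator is $B^0_\pi$. Apply Lemma 2 to this distribution, with $B_0=B_\pi^0$. At coordinate $i$ it gives operators $K_\pi(s)$ with $K_\pi(s)^\dagger K_\pi(s)=A^s_\pi$. Applied on Bob's side under $\mu_{T'}$, it gives $L_\pi(t)$ with $L_\pi(t)^\dagger L_\pi(t)=B^t_\pi$.

The families $\Psi_{st}=(K_\pi(s)\otimes L_\pi(t))_\pi$ are unit vectors for the inner product $\sum_\pi\langle\cdot,\cdot\rangle_\tau$. Define

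$$\epsilon_A(i,T')=\|\Psi_{10}-\Psi_{00}\|^2,\qquad\epsilon_B(i,T')=\|\Psi_{01}-\Psi_{00}\|^2 .$$

For each $T$, summing Lemma 2 over $\pi$ gives

$$\sum_{i\in T}\epsilon_A(i,T\setminus\{i\})\le2H(\Pi)\le2k .$$

Averaging over uniform $T$ shows that $\mathbb E\epsilon_A\le4k/n$ for uniform $(i,T')$. The same holds for $\epsilon_B$. Fix $(i,T')$ with $\epsilon_A+\epsilon_B\le8k/n$. Then

$$\operatorname{Re}\langle\Psi_{10},\Psi_{01}\rangle=1-\tfrac12\|\Psi_{10}-\Psi_{01}\|^2\ge1-8k/n .$$

Lemma 1, applied to each transcript, gives

$$|\langle\Psi_{10},\Psi_{01}\rangle|\le\sum_\pi\sqrt{P_{00}(\pi)P_{11}(\pi)} .$$

The inputs behind $P_{00}$ are disjoint, and those behind $P_{11}$ intersect. The two laws are therefore at total variation distance at least $1/3$, so the last sum is at most $\sqrt{8/9}$. Hence $k\ge(1-\sqrt{8/9})\,n/8\ge n/140$. ∎

## 7 Reduction of arbitrary correlations to independence

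Fix $\boldsymbol\rho$ with $\|\boldsymbol\rho\|_\infty<1$, and define a random restriction $R$ independently in each coordinate. With probability $|\rho_i|$, fix $X_i$ to a uniform sign and set $Y_i=\operatorname{sgn}(\rho_i)X_i$. Otherwise leave the coordinate free.

Given $R$, a rectangle restricts to a rectangle on the free coordinates. Denote its probability by $p^R$. A $k$-bit protocol likewise restricts to a $k$-bit protocol with the same resource.

**Lemma 4.** *For every rectangle and every $S\subseteq[n]$,*

$$\Big(\prod_{i\in S}\partial_i\Big)p(\boldsymbol\rho)=\prod_{i\in S}\frac1{1-|\rho_i|}\cdot\mathbb E_R\Big[1\{S\text{ is free}\}\Big(\prod_{i\in S}\partial_i\Big)p^R(\mathbf 0)\Big].$$

*In particular, $p(\boldsymbol\rho)=\mathbb E_R\,p^R(\mathbf 0)$.*

*Proof.* For small $\boldsymbol\delta$, give each free coordinate the correlation $\delta_i/(1-|\rho_i|)$. After averaging over $R$, the pairs are independent and unbiased, with correlations $\rho_i+\delta_i$. Thus

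$$p(\boldsymbol\rho+\boldsymbol\delta)=\mathbb E_R\,p^R\Big(\big(\delta_i/(1-|\rho_i|)\big)_{i\text{ free}}\Big).$$

Differentiate at $\boldsymbol\delta=\mathbf 0$. ∎

## 8 Proof of the hypercontractive and second-order inequalities

We first bound the effect of one correlation by the defects of any two splittings. Lemma 2 then sums the defects over the coordinates, which gives a differential inequality for $p$. For second derivatives, we observe that the defects define new rectangles, to which (2) applies again.

### 8.1 One coordinate

*Proof of Lemma 1.* Let $\{e\}$ and $\{f\}$ be orthonormal bases of Alice's and Bob's spaces. Define maps into $\mathbb C^2$ by $K^e=\sum_s|s\rangle\langle e|K_s$ and $L^f=\sum_t|t\rangle\langle f|L_t$. The two-qubit operator

$$\Gamma=\sum_{e,f}(K^e\otimes L^f)\,\tau\,(K^e\otimes L^f)^\dagger$$

has entries $\langle st|\Gamma|s't'\rangle=\langle K_{s'}\otimes L_{t'},\,K_s\otimes L_t\rangle_\tau$. By Fact 1, its partial transpose is positive semidefinite. The principal minor of the partial transpose indexed by $01$ and $10$ gives

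$$|\langle00|\Gamma|11\rangle|^2\le\langle01|\Gamma|01\rangle\,\langle10|\Gamma|10\rangle ,$$

which is the claim. ∎

**Lemma 5.** *Let $\sigma$ be undistillable and let $(A,B)$ be a rectangle. If $\Delta$ and $\Delta'$ are the defects of any splittings of $A$ and $B$ at $i$, then*

$$\big|\operatorname{tr}[\tau\,\hat A_i\otimes\hat B_i]\big|\le2\operatorname{tr}[\tau\,\Delta\otimes\bar B]+2\operatorname{tr}[\tau\,\bar A\otimes\Delta'] .$$

*Proof.* Write the splittings as $K(\pm1)=K_0\pm K_1$ and $L(\pm1)=L_0\pm L_1$. Then

$$\bar A=K_0^\dagger K_0+K_1^\dagger K_1,\qquad\hat A_i=K_0^\dagger K_1+K_1^\dagger K_0,\qquad\Delta=K_1^\dagger K_1,$$

and similarly for $B$. With $M_{st}=K_s\otimes L_t$,

$$\operatorname{tr}[\tau\,\hat A_i\otimes\hat B_i]=2\operatorname{Re}\langle M_{00},M_{11}\rangle_\tau+2\operatorname{Re}\langle M_{01},M_{10}\rangle_\tau .$$

Both inner products have modulus at most $\|M_{10}\|_\tau\|M_{01}\|_\tau$, the first by Lemma 1 and the second by Cauchy–Schwarz. The absolute value of the sum is therefore at most $2\|M_{10}\|_\tau^2+2\|M_{01}\|_\tau^2$. Finally, use $L_0^\dagger L_0\le\bar B$ and $K_0^\dagger K_0\le\bar A$. ∎

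### 8.2 Tensorization

*Proof of Lemma 2.* Every defect satisfies $\Delta_i\le\bar A$, so the case $p=0$ is trivial. Assume $p>0$.

Let $\alpha=\operatorname{tr}_B[\tau(\mathbb 1\otimes B_0)]$. Then $\alpha\ge0$, $\operatorname{tr}\alpha\le1$, and $\operatorname{tr}[\tau\,M\otimes B_0]=\operatorname{tr}[\alpha M]$ for all $M$. Put $\beta(x)=\sqrt\alpha\,A(x)\sqrt\alpha$, so that $\beta(x)\le\alpha$. The state

$$\xi_{\mathbf XQ}=\frac{2^{-n}}p\sum_x|x\rangle\langle x|\otimes\beta(x)$$

is at most $(2^{-n}/p)\,\mathbb 1\otimes\alpha$. Together with strong subadditivity, this gives

$$\sum_iH(X_i|Q)\ge H(\mathbf X|Q)\ge n-\log\tfrac1p. \tag{8}$$

Fix $i$. Let $A_\pm$ and $\beta_\pm$ be the uniform averages of $A$ and $\beta$ over $\{x:x_i=\pm1\}$, and let $F_i=\|\sqrt{\beta_+}\sqrt{\beta_-}\|_1$. Measure $Q$ with the measurement in (3). Its outcome $O$ satisfies $\mathbb P[X_i=\pm1,O=o]=\operatorname{tr}(M_o\beta_\pm)/(2p)$. The binary entropy of $q$ is at most $2\sqrt{q(1-q)}$, so

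$$H(X_i|Q)\le H(X_i|O)\le F_i/p .$$

With (8), this yields

$$\sum_i(p-F_i)\le p\log\tfrac1p. \tag{9}$$

It remains to choose the splittings. By polar decomposition, $\sqrt{A_\pm}\sqrt\alpha=V_\pm\sqrt{\beta_\pm}$ for some unitaries $V_\pm$. Hence $\|\sqrt{A_-}\,\alpha\sqrt{A_+}\|_1=F_i$. Choose a unitary $U$ with $\operatorname{tr}[U\sqrt{A_-}\,\alpha\sqrt{A_+}]=F_i$, and set $K(1)=\sqrt{A_+}$ and $K(-1)=U\sqrt{A_-}$. Then

$$\operatorname{tr}[\alpha\Delta_i]=\tfrac14\big(\operatorname{tr}\beta_++\operatorname{tr}\beta_--2F_i\big)=\tfrac12(p-F_i).$$

The lemma follows from (9). ∎

*Proof of Theorem 3.* The "if" direction was shown in Section 6.1. Let $\sigma$ be undistillable and let $(A,B)$ be a rectangle. Apply Lemma 2 to $A$ with $B_0=\bar B$, and symmetrically to $B$. By (4) and Lemma 5,

$$\sum_i|\partial_ip(\mathbf 0)|\le2p(\mathbf 0)\log\frac1{p(\mathbf 0)} .$$

Apply this to each restricted rectangle in Lemma 4. Since $p\log(1/p)$ is concave and $2/\ln2<3$, we obtain

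$$\sum_i|\partial_ip(\boldsymbol\rho)|\le\frac3{1-\|\boldsymbol\rho\|_\infty}\,p(\boldsymbol\rho)\ln\frac1{p(\boldsymbol\rho)}. \tag{10}$$

If $p(\mathbf 0)=0$, the rectangle has probability zero on every input, and (2) is trivial. Otherwise $p>0$ on $(-1,1)^n$. Write $\boldsymbol\rho=rz$ with $\|z\|_\infty\le1$, and let $f(t)=\ln(1/p(tz))$. By (10), $|f'(t)|\le3f(t)/(1-t)$ on $[0,r]$. Integrating gives

$$(1-r)^3f(0)\le f(r)\le(1-r)^{-3}f(0),$$

which is (2). ∎

### 8.3 Second derivatives

**Lemma 6.** *Let $\ell\ge3$ and $a>0$. Suppose a polynomial $g$ satisfies $|g(t)|\le ae^{3\ell|t|}$ for $t\in[-1,1]$, and $|g|\le ae^\ell$ on the unit circle. Then $|g'(0)|\le e^{12}a\,\ell\ln\ell$.*

*Proof.* For $t=re^{\mathrm i\phi}$ with $0<r\le1$ and $0\le\phi\le\pi$, let

$$\psi(t)=r\cos\phi\,\Big(1-\frac{2\phi}\pi\Big)+r\sin\phi\,\Big(1+\frac2\pi\ln\frac1r\Big).$$

This equals $\operatorname{Re}[t+\frac{2\mathrm i}\pi t\ln t]+\operatorname{Im}t$. It is therefore harmonic in the upper half-disc, and it is continuous on the closure with $\psi(0)=0$. On the diameter, $\psi(t)=|t|$.

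On the arc, $\psi\ge3/4$. Indeed, for $s=2\phi/\pi\le1$ we have $\cos\phi\ge1-s$ and $\sin\phi\ge s$, so $\psi\ge(1-s)^2+s$. The other half of the arc is symmetric.

Thus $\ln|g|\le\ln a+3\ell\psi$ on the boundary, and by subharmonicity also inside. At $r=1/(\ell\ln\ell)$,

$$\ell\psi\le\ell r\Big(2+\ln\frac1r\Big)=\frac{2+\ln\ell+\ln\ln\ell}{\ln\ell}\le4 .$$

The lower half-disc is treated in the same way. So $|g|\le e^{12}a$ on the circle of radius $r$, and Cauchy's estimate completes the proof. ∎

*Proof of Theorem 4.* First take $\boldsymbol\rho=\mathbf 0$ and a single rectangle $(A,B)$. Abbreviate $p(\mathbf 0)$ to $p$, and assume $p>0$. Write $x',y'$ for the inputs on $J$. Let $\bar A(x')$ and $\hat A_i(x')$ be the coefficients of $A(\cdot,x')$ with respect to the coordinates in $I$, and similarly for $B$.

*Step 1: the defects define rectangles of small total probability.* For each $x'$, apply Lemma 2 to $A(\cdot,x')$, with $B_0$ equal to the average of $B$ over all coordinates. This gives defects $\Delta_i(x')$ for $i\in I$. Define $\Delta'_i(y')$ symmetrically.

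Let $q_i$ and $q'_i$ be the probabilities of the rectangles $(\Delta_i(x'),\bar B(y'))$ and $(\bar A(x'),\Delta'_i(y'))$ on $J$. Averaging Lemma 2 over $x'$ and over $y'$, and using concavity,

$$\sum_{i\in I}\big(q_i(\mathbf 0)+q'_i(\mathbf 0)\big)\le p\log\tfrac1p .$$

Put $w_i=\max\{q_i(\mathbf 0),q'_i(\mathbf 0),p/n\}$ and $\ell=3+\ln(n/p)$. Then

$$e^{-\ell}\le w_i\le1,\qquad\sum_{i\in I}w_i\le p\log\tfrac2p. \tag{11}$$

*Step 2: one row of second derivatives.* Fix $i\in I$, and let $z_j$ be the sign of $\partial_i\partial_jp(\mathbf 0)$ for $j\in J$. Define

$$g(t)=\sum_{S\subseteq J}t^{|S|}\operatorname{tr}[\tau\,\hat A_{S\cup\{i\}}\otimes\hat B_{S\cup\{i\}}]\prod_{j\in S}z_j .$$

By (4), $g'(0)=\sum_{j\in J}|\partial_i\partial_jp(\mathbf 0)|$. By (5) and (11), $|g|\le1\le w_ie^\ell$ on the unit circle.

For real $|t|<1$, $g(t)$ is the expectation of $\operatorname{tr}[\tau\,\hat A_i(x')\otimes\hat B_i(y')]$ when the coordinates in $J$ have correlations $tz$. Lemma 5 holds for arbitrary splittings, so we may apply it at each $(x',y')$. Averaging, and then applying (2) to $q_i$ and $q'_i$, we get

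$$|g(t)|\le2q_i(tz)+2q'_i(tz)\le4w_i^{(1-|t|)^3}\le4w_i^{1-3|t|}\le4w_ie^{3\ell|t|}.$$

The final bound extends to $t=\pm1$ by continuity. Lemma 6 gives $g'(0)\le Cw_i\,\ell\ln\ell$. Summing over $i$ with (11),

$$\sum_{i\in I,\,j\in J}|\partial_i\partial_jp(\mathbf 0)|\le C\,p\log\tfrac2p\cdot\ell\ln\ell. \tag{12}$$

*Step 3: summing over transcripts.* There are at most $2^k$ transcripts, and those of probability zero contribute nothing.

If $p\ge4^{-k}$, then $\log(2/p)\le3k$ and $\ell\le2\Lambda$. These transcripts contribute at most $Ck\Lambda\ln\Lambda$ in total.

If $p<4^{-k}$, use $\ell\le\Lambda(1+\ln\frac1p)$ and $\ln\ell\le(1+\ln\frac1p)\ln\Lambda$. The right side of (12) is then at most

$$Cp\,\big(1+\ln\tfrac1p\big)^3\Lambda\ln\Lambda\le C\sqrt p\,\Lambda\ln\Lambda\le C2^{-k}\Lambda\ln\Lambda .$$

These transcripts contribute at most $C\Lambda\ln\Lambda$.

This proves the theorem at $\boldsymbol\rho=\mathbf 0$. For $\|\boldsymbol\rho\|_\infty\le1/2$, apply that case to each restricted protocol in Lemma 4. This costs a factor of at most 4. ∎

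## 9 Quantum sources (Corollary 1)

The parties can lower $t$ using common randomness. So $\omega_t$ is undistillable for $t<t^*$ and distillable for $t>t^*$. Both partial traces of $\omega-\omega_0$ vanish, so we can write

$$\omega-\omega_0=\frac{\gamma}{d_Ad_B}\,\mathbb E_l[U_l\otimes V_l].$$

Here $\gamma>0$, the index $l$ is uniform on a finite set, and $U_l,V_l$ are traceless Hermitian contractions.

*Below the threshold.* Fix $t<t'<t^*$. Given a pair $(X,Y)$ of correlation $\rho$ and a shared index $l$, let the parties prepare $(\mathbb 1+XU_l)/d_A$ and $(\mathbb 1+YV_l)/d_B$. The average joint state is $\omega_{\rho/\gamma}$. With probability $t/t'$, let them use a copy of $\omega_{t'}$ instead. The result is $\omega_{t+\epsilon}$, where $\epsilon=(1-t/t')\rho/\gamma$.

Any protocol for the quantum source thus becomes an $\omega_{t'}$-assisted protocol for correlated signs, with the same transcript law. Theorem 2(a) gives $s(t,\epsilon)=O(\epsilon)$.

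*Above the threshold.* Since $\operatorname{tr}[\omega(\omega-\omega_0)]>0$, some $l$ has $\kappa=\operatorname{tr}[\omega\,U_l\otimes V_l]>0$. On a copy of $\omega_{t+\epsilon}$, the measurements $(\mathbb 1\pm U_l)/2$ and $(\mathbb 1\pm V_l)/2$ give unbiased signs with correlation $\kappa(t+\epsilon)$. With probability $\kappa t/(1+\kappa t)$, replace them by a shared uniform sign and its negative. The correlation becomes $\kappa\epsilon/(1+\kappa t)$.

Run the test of Section 5 on these signs, using further copies of the source for distillation. For small $\epsilon$, Lemma 3 provides one simulation that works for both $\omega_t$ and $\omega_{t+\epsilon}$. Hence $s(t,\epsilon)\ge1/(4C'_{\omega_t})$. ∎

**Remark 3 (Noisy EPR pairs).** If $\omega$ is an EPR pair, then $t^*=1/3$ and $\omega_t$ is separable below the threshold. The first reduction and (1) then show that, near any $t<1/3$, estimating $t$ to accuracy $\epsilon$ with probability $2/3$ needs $\Omega_t(\epsilon^{-2})$ bits. Near any $t>1/3$, only $O_t(\epsilon^{-1}\log\epsilon^{-1})$ bits are needed. To see this, measure $O(\epsilon^{-2})$ copies as above and estimate the empirical correlation by quantum counting, which takes $O(1/\epsilon)$ queries [BHMT02]. Each query costs $O(\log\epsilon^{-1})$ qubits [BCW98], and Lemma 3 converts these to bits.

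## References

[AA05] S. Aaronson and A. Ambainis. Quantum search of spatial regions. *Theory of Computing*, 2005.

[AG23] S. Arunachalam and U. Girish. Trade-offs between entanglement and communication. *CCC*, 2023.

[BCW98] H. Buhrman, R. Cleve and A. Wigderson. Quantum vs. classical communication and computation. *STOC*, 1998.

[BDSW96] C. Bennett, D. DiVincenzo, J. Smolin and W. Wootters. Mixed-state entanglement and quantum error correction. *Phys. Rev. A*, 1996.

[BHMT02] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[BS21] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

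[CHHL19] E. Chattopadhyay, P. Hatami, K. Hosseini and S. Lovett. Pseudorandom generators from polarizing random walks. *Theory of Computing*, 2019.

[CS96] A. R. Calderbank and P. Shor. Good quantum error-correcting codes exist. *Phys. Rev. A*, 1996.

[FC95] C. Fuchs and C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 1995.

[GRT21] U. Girish, R. Raz and A. Tal. Quantum versus randomized communication complexity, with efficient players. *ITCS*, 2021.

[GSTW23] U. Girish, M. Sinha, A. Tal and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023. arXiv:2307.13926.

[HHH97] M. Horodecki, P. Horodecki and R. Horodecki. Inseparable two spin-½ density matrices can be distilled to a singlet form. *Phys. Rev. Lett.*, 1997.

[HHH98] M. Horodecki, P. Horodecki and R. Horodecki. Mixed-state entanglement and distillation: is there a "bound" entanglement in nature? *Phys. Rev. Lett.*, 1998.

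[HHHO05] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim. Secure key from bound entanglement. *Phys. Rev. Lett.*, 2005.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[IMR14] R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

[JRS03] R. Jain, J. Radhakrishnan and P. Sen. A lower bound for the bounded round quantum communication complexity of set disjointness. *FOCS*, 2003.

[KL26] S. Kundu and O. Lalonde. Non-local games and communication complexity with noisy entanglement. arXiv:2609.05122, 2026.

[Mas06] Ll. Masanes. Asymptotic violation of Bell inequalities and distillability. *Phys. Rev. Lett.*, 2006.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Raz03] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

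[RT19] R. Raz and A. Tal. Oracle separation of BQP and PH. *STOC*, 2019.

[VB14] T. Vértesi and N. Brunner. Disproving the Peres conjecture by showing Bell nonlocality from bound entanglement. *Nature Communications*, 2014.
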